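\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\V}[1]{{\boldsymbol{#1}}}
\newcommand{\Spc}[1]{\mathcal{#1}}
\newcommand{\Op}[1]{\mathrm{#1}}
\newcommand{\bw}{\V\omega}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{i}}
\newcommand{\Top}{\mathsf{T}}
\newcommand{\LR}{\mathrm{L}_{\mathrm{R}}}
\newcommand{\LRi}{\mathrm{L}_{\mathrm{R}}^{\dagger}}
\newcommand{\Lrad}{\widehat L_{\mathrm{rad}}}
\newcommand{\rrad}{\rho_{\mathrm{rad}}}
\newcommand{\riso}{\rho_{\mathrm{iso}}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Kernel Expansions and Shallow Networks:\\
A Short Proof of Unser's Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
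\maketitle

\begin{abstract}
A theorem of Unser describes the solutions of learning problems that are regularized by a Radon-domain norm. They are expansions in radial basis functions for the $L_2$ norm, nonlinear images of finite expansions for the $L_p$ norms with $p\in(1,2]$, and limits of convex combinations of two-layer neural networks for the total-variation norm. We give a short, self-contained proof of the three cases for all admissible operators. Its analytic part rests on one dominated-convergence lemma for Fourier integrals along lines through the origin. What remains is a minimum-norm problem with finitely many linear constraints, which we solve directly. The proof needs no distributional Radon theory, no construction of a predual space, no sharp kernel estimate, and no abstract representer theorem. We also state the nondegeneracy conditions that the original formulation leaves implicit and show that they cannot be omitted.
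\end{abstract}

\tableofcontents

\section{Introduction}
Many methods of supervised learning fit data $(\V x_m,y_m)\in\R^d\times\R$ by minimizing a loss plus a penalty over a space of functions. A representer theorem then gives the form of the minimizers. Hilbertian penalties lead to kernel expansions \cite{Duchon,Wahba}, while total-variation penalties lead to splines with free knots \cite{FisherJerome,UFW} and to other sparse expansions \cite{Boyer,Bredies}. Shallow neural networks belong to the second family \cite{Bach}. For the ReLU and its powers, the appropriate penalty is a total variation in the Radon domain \cite{Ongie,ParhiNowak}.

Unser \cite[Theorem 5]{Unser} obtained both families from the single penalty $\|\LR f\|_{\Spc X'}$. Here, $\LR=\Op K_{\rm rad}\Op R\Op L$ is an isotropic operator $\Op L$ followed by the filtered Radon transform, and $\Spc X'$ is $L_p$ or the space of bounded measures. His proof builds a framework in which an abstract representer theorem for sums of Banach spaces \cite{UnserAziznejad} applies. It uses the Radon transform of tempered distributions, the density of Lizorkin functions, weighted estimates for the kernel of an inverse of $\LR$, a stability theorem, the construction of a predual space by completion, and the transport of duality maps and extreme points.

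Several related treatments are available. Bartolucci et al.\ \cite{Bartolucci} simplify the case of ReLU powers with feature maps, Lizorkin distributions, and the theorem of \cite{Bredies}. Neumayer and Unser \cite{Neumayer} describe the whole solution set in that case by constructing a predual. Parhi and Unser \cite{ParhiUnser} extend the total-variation case, together with its distributional framework, to the $k$-plane transform. More recent works address representation costs \cite{OngieParhi}, Hilbertian native spaces \cite{UnserSplines}, and Radon-domain $L_p$ spaces for ReLU powers on bounded domains \cite{HeTian}. We know of no proof other than that of \cite{Unser} that covers the three norms and all admissible operators.

Our aim is to prove the whole theorem with textbook tools. The guiding observation is that every Radon-domain test function in the problem is obtained from an ordinary function on $\R^d\setminus\{\V 0\}$ by Fourier inversion along lines. This leads to three simplifications.
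\begin{enumerate}
\item One convergence lemma for such integrals (Lemma \ref{Lem:Slice}) replaces the functional framework. It yields the weak* continuity of sampling, the density of Radon transforms among even functions, and the right inverse of $\LR$. Trivial and nontrivial null spaces are treated together.
\item The optimization is carried out on $w=\LR f$, whose predual is already known. Eliminating the polynomial leaves a finite moment problem, which is the same for all norms.
\item The ridges and the radial basis functions are recognized by comparing two integrands.
\end{enumerate}
Several ingredients are borrowed, although we prove all that we use. The Fourier formula for the kernel and the cancellation of its pole come from \cite[proof of Theorem 7]{Unser}. Fourier integrals with a cut-off Taylor correction are classical for radial basis functions \cite{MadychNelson}. The parameterization by $w$ is the viewpoint of \cite{Bach,Bartolucci}. The passage to a moment problem follows the treatment of best interpolation by Favard and de Boor \cite{Favard,deBoor}. The perturbation argument for extreme points goes back to Fisher and Jerome \cite{FisherJerome}; our version is close to that of \cite{UFW}.

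All references to \cite{Unser} are to its version of June 2022. The statement given there omits some nondegeneracy conditions on the loss and on the data sites, without which it is false. We add these conditions and no others.

Section \ref{Sec:Prelim} fixes the hypotheses on $\Op L$, and Section \ref{Sec:Radon} contains the convergence lemma. The theorem is stated and proved in Section \ref{Sec:Main}, with two supporting computations deferred to Section \ref{Sec:Support}. The appendix, which the proof does not use, discusses the hypotheses and the description of the native space.

\section{Mathematical Preliminaries}
\label{Sec:Prelim}
\subsection{Notations}
We write $\widehat\varphi(\bw)=\int\varphi(\V x)\ee^{-\jj\bw^\Top\V x}\dint\V x$. Functions are real-valued, except in the frequency domain. The space $\Spc B$ consists of the Schwartz functions $\varphi\in\Spc S(\R^d)$ for which $\widehat\varphi$ has compact support. The polynomials of degree at most $n$ form the space $\Spc P_n$, with $\Spc P_{-1}=\{0\}$. The constant $C$ may change from line to line.

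The Radon domain is $\Spc Z=\R\times\Sph$, with the product of the Lebesgue and surface measures (the counting measure on $\mathbb S^0$). Throughout,
\[
(\Spc X,\Spc X')=\big(L_q(\Spc Z),L_p(\Spc Z)\big)\quad\text{or}\quad\big(C_0(\Spc Z),\Spc M(\Spc Z)\big),
\]
where $p\in(1,2]$, $q=p/(p-1)$, and $\Spc M$ is the space of bounded Radon measures. In each case, $C_0\cap L_2$ is continuously embedded in $\Spc X$. A function or measure on $\Spc Z$ is \emph{even} if it is invariant under $(t,\V\xi)\mapsto(-t,-\V\xi)$. Taking the even part is a projection of norm one, so that the dual of $\Spc X_{\rm even}$ is, isometrically, the space
\[
\Spc W=\{w\in\Spc X': w\text{ is even}\}.
\]

\subsection{Admissible Operators}
Let $\Op L$ be the self-adjoint Fourier multiplier with frequency response $\widehat L(\bw)=\Lrad(\|\bw\|)$, where $\Lrad:\R\to\R$ is continuous, even, and nonzero away from the origin.

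\begin{definition}[{\cite[Definitions 1 and 2]{Unser}}]
\label{Def:Adm}
The operator $\Op L$ is spline-admissible with null space $\Spc P_n$ in either of the following cases.
\begin{enumerate}
\item $n=-1$: The profile $\Lrad$ has no zero, and both $1/\Lrad$ and its inverse Fourier transform are in $L_1(\R)$. We then set $\gamma=0$.
\item $n\ge0$: For some $\gamma\in(n,n+1]$, the ratio $|\Lrad(\omega)|/|\omega|^{\gamma}$ has a finite positive limit at $0$. For some $\gamma_1>1$ and $C_1>0$, one has $|\Lrad(\omega)|\ge C_1|\omega|^{\gamma_1}$ for large $|\omega|$. Finally, $(1+\|\cdot\|)^n\Op L\varphi\in L_1(\R^d)$ for all $\varphi\in\Spc S(\R^d)$.
\end{enumerate}
\end{definition}

In both cases, $n<\gamma\le n+1$ and
\begin{equation}
\label{Eq:Adm}
|\Lrad(\omega)|\le C|\omega|^\gamma\ \text{ for }|\omega|\le1,
\qquad
b(\omega):=\frac{\min(|\omega|,1)^\gamma}{|\Lrad(\omega)|}\in L_1(\R)\cap L_2(\R),
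\end{equation}
because $b$ is bounded and integrable. The proof uses admissibility only through these properties.

\subsection{Corrected Plane Waves and Green's Functions}
Fix a smooth even window $\widehat\kappa:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. For $k\ge-1$ and in any dimension, let
\[
e_k(\bw,\V x)=\ee^{\jj\bw^\Top\V x}-\widehat\kappa(\|\bw\|)\sum_{j=0}^{k}\frac{(\jj\bw^\Top\V x)^j}{j!}.
\]
Taylor's formula for $\|\bw\|\le\frac12$, and the triangle inequality elsewhere, give
\begin{equation}
\label{Eq:Taylor}
|e_k(\bw,\V x)|\le C(1+\|\V x\|)^{k+1}\min(\|\bw\|,1)^{k+1}.
\end{equation}
The activation function and the radial basis function are
\begin{equation}
\label{Eq:Green}
\rrad(t)=\frac1{2\pi}\int_\R\frac{e_n(\omega,t)}{\Lrad(\omega)}\dint\omega,
\qquad
\riso(\V x)=\frac1\pi\int_{\R^d}\frac{e_{2n+1}(\bw,\V x)}{\widehat L(\bw)^2\|\bw\|^{d-1}}\dint\bw.
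\end{equation}
By \eqref{Eq:Taylor}, the first integral converges absolutely because $b\in L_1$, and the second because $b\in L_2$. Both functions are real and even.

These are the generalized inverse Fourier transforms of $1/\Lrad$ and of $2(2\pi)^{d-1}/(\widehat L^2\|\bw\|^{d-1})$ that appear in \cite{Unser}. Indeed, by Fubini's theorem, their Fourier transforms agree with these functions on the test functions that vanish at the origin to order $n+1$ and $2n+2$, respectively. This property determines $\rrad$ up to $\Spc P_n$ and $\riso$ up to $\Spc P_{2n+1}$. The choice has no effect on the theorem (see Section \ref{Sec:Atoms}).

\section{Radon Transform}
\label{Sec:Radon}
\subsection{Fourier Inversion Along Lines}
For a function $G$ on $\R^d\setminus\{\V0\}$, set
\[
\Op Q\{G\}(t,\V\xi)=\frac1{2\pi}\int_\R G(\omega\V\xi)\,\ee^{\jj\omega t}\dint\omega,\qquad(t,\V\xi)\in\Spc Z.
\]
The Radon transform $\Op R\varphi(t,\V\xi)$ of $\varphi\in\Spc S(\R^d)$ is its integral over the hyperplane $\V\xi^\Top\V x=t$. By Fubini's theorem, its Fourier transform in $t$ is $\widehat\varphi(\omega\V\xi)$, so that $\Op R\varphi=\Op Q\{\widehat\varphi\}$. This Fourier-slice identity is all that we need to know about $\Op R$.

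\begin{lemma}[Dominated convergence]
\label{Lem:Slice}
Let $\beta\in L_1(\R)\cap L_2(\R)$. Let $G$ be continuous on $\R^d\setminus\{\V0\}$, with $G(-\bw)=\overline{G(\bw)}$ and $|G(\omega\V\xi)|\le\beta(\omega)$ for all $\omega\ne0$ and $\V\xi\in\Sph$. Then,
\[
\Op Q\{G\}\in\Spc X_{\rm even}\quad\text{and}\quad\|\Op Q\{G\}\|_{\Spc X}\le C\big(\|\beta\|_{L_1}+\|\beta\|_{L_2}\big).
\]
If the functions $G_j$ satisfy these hypotheses with the same $\beta$, and $G_j\to G$ locally uniformly on $\R^d\setminus\{\V0\}$, then $\Op Q\{G_j\}\to\Op Q\{G\}$ in $\Spc X$.
\end{lemma}
\begin{proof}
The substitution $\omega\mapsto-\omega$ shows that $\Op Q\{G\}$ is real and even. By dominated convergence, $\V\xi\mapsto G(\cdot\,\V\xi)$ is continuous from $\Sph$ to $L_1(\R)$. By the Riemann--Lebesgue lemma, $\V\xi\mapsto\Op Q\{G\}(\cdot,\V\xi)$ is then continuous from the compact set $\Sph$ to $C_0(\R)$. Hence, $\Op Q\{G\}\in C_0(\Spc Z)$, with norm at most $\|\beta\|_{L_1}$. Plancherel's theorem bounds its $L_2$ norm by $C\|\beta\|_{L_2}$, which proves the estimate. For the last claim, apply the estimate to $G_j-G$ with $\beta_j(\omega)=\sup_{\V\xi}|(G_j-G)(\omega\V\xi)|$. These majorants are bounded by $2\beta$ and tend to zero pointwise, hence in $L_1\cap L_2$.
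\end{proof}

\begin{lemma}[Density]
\label{Lem:Dense}
The space $\Op R(\Spc B)$ is dense in $\Spc X_{\rm even}$.
\end{lemma}
\begin{proof}
The products $g(t)h(\V\xi)$ with $\widehat g\in C_c^\infty(\R)$ and $h\in C^\infty(\Sph)$ span a dense subspace of $\Spc X$. The even part of such a product is $\Op Q\{G\}$, where
\[
G(\omega\V\xi)=\tfrac12\big(\widehat g(\omega)h(\V\xi)+\widehat g(-\omega)h(-\V\xi)\big)
\]
is well defined, smooth, and bounded on $\R^d\setminus\{\V0\}$, with bounded support. The formula $\widehat\varphi_j(\bw)=\big(1-\widehat\kappa(j\|\bw\|)\big)G(\bw)$ defines $\varphi_j\in\Spc B$, and $\Op R\varphi_j\to\Op Q\{G\}$ by Lemma \ref{Lem:Slice}.
\end{proof}

In particular, $\Spc X_{\rm even}$ and $\Spc W$ are the spaces denoted by $\Spc X_{\rm Rad}$ and $\Spc X'_{\rm Rad}$ in \cite{Unser}.

\subsection{The Regularization Operator}
The filtered Radon transform of a distribution $g$ is defined by the relation $\langle\Op K_{\rm rad}\Op Rg,\Op R\varphi\rangle=\langle g,\varphi\rangle$ \cite[Definition 3]{Unser}. Thus, $\LR f=w$ means that $\langle f,\Op L\varphi\rangle=\langle w,\Op R\varphi\rangle$ for all $\varphi$ in $\Spc S(\R^d)$, or in its dense subspace $\Spc B$. Since $f$ may grow and $\Op L\varphi$ may decay slowly, we make the first pairing precise. Fix any $\chi\in\Spc B$ with $\chi(\V0)=1$ and $\widehat\chi$ supported in the unit ball.

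\begin{definition}
\label{Def:LR}
Let $f$ be a measurable function of polynomial growth and let $w\in\Spc W$. We write $\LR f=w$ if
\[
\lim_{\epsilon\to0^+}\int_{\R^d}f(\V x)\,\Op L\varphi(\V x)\,\chi(\epsilon\V x)\dint\V x=\langle w,\Op R\varphi\rangle\qquad\text{for all }\varphi\in\Spc B.
\]
\end{definition}

The limit is the usual pairing $\int f\,\Op L\varphi$ whenever the latter converges absolutely. By Lemma \ref{Lem:Dense}, $f$ determines $w$ uniquely.

\section{Variational Formulation}
\label{Sec:Main}
\subsection{Native Space}
For $\V x\in\R^d$ and $w\in\Spc W$, let
\begin{equation}
\label{Eq:Kernel}
\nu_{\V x}=\Op Q\big\{e_n(\cdot,-\V x)/\widehat L\big\},\qquad\LRi\{w\}(\V x)=\langle w,\nu_{\V x}\rangle.
\end{equation}
By \eqref{Eq:Adm} and \eqref{Eq:Taylor}, Lemma \ref{Lem:Slice} applies with $\beta=C(1+\|\V x\|)^{n+1}b$. It shows that $\V x\mapsto\nu_{\V x}$ is continuous from $\R^d$ to $\Spc X_{\rm even}$, with
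\begin{equation}
\label{Eq:Growth}
\|\nu_{\V x}\|_{\Spc X}\le C(1+\|\V x\|)^{n+1}.
\end{equation}
Hence, $\LRi w$ is a continuous function of polynomial growth, and its point values are weak*-continuous in $w$.

These are the basis functions and the generalized inverse of \cite{Unser}. The former are written there as
\[
\nu_{\V x}(t,\V\xi)=\rrad(t-\V\xi^\Top\V x)-\sum_{j=0}^n\frac{(-\V\xi^\Top\V x)^j}{j!}\,(\kappa*\partial^j\rrad)(t),
\]
which becomes \eqref{Eq:Kernel} after a Fourier transform in $t$. As in \cite[Theorem 6]{Unser}, the native space is
\begin{equation}
\label{Eq:Native}
\Spc X'_{\LR}=\{\LRi w+p_0:\ w\in\Spc W,\ p_0\in\Spc P_n\}.
\end{equation}
Proposition \ref{Prop:Inverse} below shows that $\LR\{\LRi w+p_0\}=w$, so that the pair $(w,p_0)$ is unique. The weak* topology of $\Spc X'_{\LR}$ is that of $\Spc W\times\Spc P_n$.

\subsection{Representer Theorem}
The duality map of $L_q$ is $\Op J_q\{v\}=\|v\|_{L_q}^{2-q}\,|v|^{q-1}\operatorname{sign}(v)$, with $\Op J_q\{0\}=0$. The sites $\V x_1,\dots,\V x_M$ are \emph{unisolvent} if no nonzero member of $\Spc P_n$ vanishes at all of them. This implies that $M\ge\dim\Spc P_n$.

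\begin{theorem}[{Unser \cite[Theorem 5]{Unser}}]
\label{Theo:Main}
Let $\Op L$ be spline-admissible with null space $\Spc P_n$. Let $E:\R\times\R\to\R$ be strictly convex in its second argument, and let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing. Given $(\V x_m,y_m)\in\R^d\times\R$, $m=1,\dots,M$, set
\[
S=\arg\min_{f\in\Spc X'_{\LR}}\Big(\sum_{m=1}^ME\big(y_m,f(\V x_m)\big)+\psi\big(\|\LR f\|_{\Spc X'}\big)\Big).
\]
Then, $S$ is nonempty provided that
\begin{itemize}
\item[\rm(H)] each $E(y_m,\cdot)$ is bounded below, and $\sum_mE(y_m,p_0(\V x_m))$ attains its minimum over $p_0\in\Spc P_n$.
\end{itemize}
Whenever $S$ is nonempty and the sites are unisolvent, the following holds.
\begin{enumerate}
\item For $\Spc X'=L_2$, there is exactly one solution. For some $p_0\in\Spc P_n$ and $\V a\in\R^M$, it is
\[
f(\V x)=p_0(\V x)+\sum_{m=1}^Ma_m\,\riso(\V x-\V x_m).
\]
\item For $\Spc X'=L_p$ with $p\in(1,2]$, there is exactly one solution. For some $p_0\in\Spc P_n$ and $\V a\in\R^M$, it is
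\[
f=p_0+\LRi\,\Op J_q\Big\{\sum_{m=1}^Ma_m\nu_{\V x_m}\Big\}.
\]
\item For $\Spc X'=\Spc M$, the set $S$ is the weak*-closed convex hull of its extreme points. Each of them can be written as
\[
f(\V x)=p_0(\V x)+\sum_{k=1}^{K_0}a_k\,\rrad(\V\xi_k^\Top\V x-\tau_k),\qquad K_0\le M-\dim\Spc P_n,
\]
with $p_0\in\Spc P_n$, $a_k\in\R$, and $(\tau_k,\V\xi_k)\in\Spc Z$. Moreover, $\|\LR f\|_{\Spc M}=\sum_k|a_k|$, and this norm is constant on $S$.
\end{enumerate}
\end{theorem}

Condition (H) is automatic if $E(y,s)\ge E(y,y)$ for all $y$ and $s$, because a strictly convex function on $\R$ that has a minimum is coercive. Neither (H) nor unisolvence can be omitted (Appendix \ref{App:Hyp}).

\begin{proof}
Define $F(\V s)=\sum_mE(y_m,s_m)$ on $\R^M$, and let
\[
\Op Aw=\big(\langle w,\nu_{\V x_m}\rangle\big)_{m=1}^M,\qquad\Pi=\big\{(p_0(\V x_m))_{m=1}^M:\ p_0\in\Spc P_n\big\}.
\]
By Proposition \ref{Prop:Inverse}, the cost of $f=\LRi w+p_0$ is
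\[
\Phi(w,\V c)=F(\Op Aw+\V c)+\psi(\|w\|),
\]
where $\V c\in\Pi$ is the sample vector of $p_0$. The function $F$ is strictly convex and continuous, while $\psi$ is continuous, increasing, and unbounded. The map $\Op A$ is weak*-continuous. Hence, $\Phi$ is convex and weak* lower semicontinuous.

\smallskip
\emph{Step 1: Existence.} Assume (H). On the set $\{\Phi\le\Phi(0,\V0)\}$, the norm $\|w\|$ is bounded because $F$ is bounded below. Therefore,
\[
2F(\V c/2)\le F(\Op Aw+\V c)+F(-\Op Aw)
\]
is bounded above on that set. The convex function $F|_\Pi$ has a unique minimizer, so its sublevel sets are bounded. Thus, $\V c$ is bounded too. By the Banach--Alaoglu theorem, the set is weak*-compact, and $\Phi$ attains its minimum.

\smallskip
\emph{Step 2: A moment problem.} Let the sites be unisolvent. Fix a solution $f_0$ with sample vector $\V s$, and let $w_0=\LR f_0$ and $r=\|w_0\|$. Every solution has the sample vector $\V s$; otherwise, its average with $f_0$ would have a smaller cost. Set
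\[
\Spc V=\Big\{\sum_ma_m\nu_{\V x_m}:\ \V a\in\Pi^\perp\Big\},\qquad
\Spc A=\{w\in\Spc W:\ w-w_0\text{ annihilates }\Spc V\},
\]
so that $\dim\Spc V\le N:=M-\dim\Spc P_n$. We have $w\in\Spc A$ if and only if $\Op A(w-w_0)\in\Pi$, that is, if and only if $\V s-\Op Aw\in\Pi$. This says that some $f_w\in\LRi w+\Spc P_n$ has the sample vector $\V s$. By unisolvence, $f_w$ is unique, and the map $w\mapsto f_w$ is affine, injective, and weak*-continuous on $\Spc A$. Since $f_0$ is optimal and $\psi$ is strictly increasing,
\begin{equation}
\label{Eq:Moment}
\|w\|\ge r\ \text{ on }\Spc A,\qquad S=\{f_w:w\in S_0\},\qquad S_0=\{w\in\Spc A:\|w\|\le r\}.
\end{equation}
In particular, $S$ is convex and weak*-compact, and $\|\LR f\|=r$ on $S$.

\smallskip
\emph{Step 3: The $L_p$ norms.} By the Hahn--Banach theorem, some member of $\Spc A$ has the same norm as the restriction of $w_0$ to $\Spc V$. By \eqref{Eq:Moment}, this restriction has norm $r$. Since $\Spc V$ is finite-dimensional, there is $v=\sum_ma_m\nu_{\V x_m}$ with $\V a\in\Pi^\perp$, $\|v\|_{L_q}=r$, and $\langle w_0,v\rangle=r^2$. Every $w\in S_0$ then satisfies
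\[
\langle w,v\rangle=\|w\|_{L_p}\|v\|_{L_q},\qquad\|w\|_{L_p}=\|v\|_{L_q}.
\]
The case of equality in H\"older's inequality forces $w=\Op J_q\{v\}$. This proves Item 2, including uniqueness. For $p=2$, we have $w=v$, and Item 1 follows from \eqref{Eq:RBF} in Proposition \ref{Prop:Atoms}.

\smallskip
\emph{Step 4: The total-variation norm.} By the Krein--Milman theorem, $S$ is the weak*-closed convex hull of its extreme points. These are the $f_w$ with $w$ extreme in $S_0$. Suppose that the support of such a $w$ contains $N+1$ distinct pairs $\{\pm\V z_j\}$, and choose disjoint open neighborhoods $U_j=-U_j$ of them. Since $\dim\Spc V\le N$, there is a nonzero linear combination $h$ of their indicator functions, with $|h|\le1$, such that $hw$ annihilates $\Spc V$. Then, $hw\ne0$ and
\[
(1\pm h)w\in\Spc A,\qquad\|(1\pm h)w\|_{\Spc M}=r\pm\int h\dint|w|.
\]
Both norms are at least $r$, so both equal $r$. Thus, $w$ is the midpoint of two distinct members of $S_0$, which is a contradiction. Since $w$ is even, it follows that
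\[
w=\sum_{k=1}^{K_0}\frac{a_k}2\,(\delta_{\V z_k}+\delta_{-\V z_k})
\]
with $K_0\le N$ distinct pairs $\pm\V z_k=\pm(\tau_k,\V\xi_k)$. Hence, $\|w\|_{\Spc M}=\sum_k|a_k|$ and $\LRi\{w\}(\V x)=\sum_ka_k\nu_{\V x}(\tau_k,\V\xi_k)$. Item 3 now follows from \eqref{Eq:Ridge} in Proposition \ref{Prop:Atoms}.
\end{proof}

Since $S$ is weak*-compact and the point evaluations are weak*-continuous, the weak* topology of $S$ is that of pointwise convergence. Item 3 can therefore be read without reference to any predual.

\section{Supporting Results}
\label{Sec:Support}
\subsection{Right Inverse of the Regularization Operator}
\begin{proposition}
\label{Prop:Inverse}
For all $w\in\Spc W$ and $p_0\in\Spc P_n$, we have $\LR\{\LRi w+p_0\}=w$.
\end{proposition}
\begin{proof}
For $u\in\Spc S(\R^d)$, let $\Op T_n\widehat u$ be the Taylor polynomial of degree $n$ of $\widehat u$ at the origin, and let
\[
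u^\sharp(\bw)=\int e_n(\bw,-\V x)\,u(\V x)\dint\V x=\widehat u(\bw)-\widehat\kappa(\|\bw\|)\,\Op T_n\widehat u(\bw).
\]
Fubini's theorem, justified by \eqref{Eq:Taylor} and \eqref{Eq:Growth}, gives
\begin{equation}
\label{Eq:Adjoint}
\langle\LRi w,u\rangle=\big\langle w,\Op Q\{u^\sharp/\widehat L\}\big\rangle.
\end{equation}

Let $\varphi\in\Spc B$ and $u_\epsilon=\chi(\epsilon\,\cdot)\,\Op L\varphi$ with $0<\epsilon\le\frac12$. The function $\widehat L\widehat\varphi$ is continuous, compactly supported, and bounded by $C\|\bw\|^\gamma$. Moreover, $\widehat u_\epsilon$ is its convolution with $(2\pi\epsilon)^{-d}\widehat\chi(\cdot/\epsilon)$, a smooth function of integral one that is supported in the ball of radius $\epsilon$. Thus, $u_\epsilon\in\Spc B$, and the $\widehat u_\epsilon$ are uniformly bounded and converge uniformly to $\widehat L\widehat\varphi$. Differentiating the mollifier, we get
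\begin{equation}
\label{Eq:Mollify}
|\partial^{\V k}\widehat u_\epsilon(\bw)|\le C\epsilon^{-|\V k|}(\|\bw\|+\epsilon)^\gamma,\qquad|\V k|\le n+1.
\end{equation}
Because $\gamma>n$, the coefficients of $\Op T_n\widehat u_\epsilon$ tend to zero. Therefore, $\langle p_0,u_\epsilon\rangle\to0$, and $u_\epsilon^\sharp\to\widehat L\widehat\varphi$ uniformly.

We claim that $|u_\epsilon^\sharp(\bw)|\le C\min(\|\bw\|,1)^\gamma$, with $C$ independent of $\epsilon$.
\begin{itemize}
\item For $\|\bw\|\le\epsilon$, Taylor's formula and \eqref{Eq:Mollify} give the bound $C\epsilon^{\gamma-n-1}\|\bw\|^{n+1}\le C\|\bw\|^\gamma$.
\item For $\epsilon\le\|\bw\|\le1$, \eqref{Eq:Mollify} bounds $\widehat u_\epsilon$ by $C\|\bw\|^\gamma$, and the Taylor terms of degree $j\le n$ by $C\epsilon^{\gamma-j}\|\bw\|^j\le C\|\bw\|^\gamma$.
\item For $\|\bw\|\ge1$, the function $u_\epsilon^\sharp=\widehat u_\epsilon$ is uniformly bounded.
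\end{itemize}
Lemma \ref{Lem:Slice} with $\beta=Cb$ now yields $\Op Q\{u_\epsilon^\sharp/\widehat L\}\to\Op Q\{\widehat\varphi\}=\Op R\varphi$ in $\Spc X$. By \eqref{Eq:Adjoint}, $\langle\LRi w+p_0,u_\epsilon\rangle\to\langle w,\Op R\varphi\rangle$, as Definition \ref{Def:LR} requires.
\end{proof}

In the notation of \cite{Unser}, $u^\sharp$ is the Fourier transform of $(\mathrm{Id}-\mathrm{Proj}_{\Spc P'})u$. Thus, \eqref{Eq:Adjoint} also confirms that our $\LRi$ is the adjoint of $\Op R\Op L^{-1*}(\mathrm{Id}-\mathrm{Proj}_{\Spc P'})$, which is its definition there.

\subsection{Ridges and Radial Basis Functions}
\label{Sec:Atoms}
We write $f\equiv g$ when $f-g$ is a polynomial in $\V x$ of degree at most $n$. This relation is preserved by integration over a parameter, provided that the integrals converge for every $\V x$. Indeed, the coefficients of such a polynomial are fixed linear combinations of finitely many of its values.

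\begin{proposition}
\label{Prop:Atoms}
Let $(\tau,\V\xi)\in\Spc Z$, and let $\V a\in\R^M$ satisfy $\sum_ma_mp_0(\V x_m)=0$ for all $p_0\in\Spc P_n$. Then,
\begin{align}
\nu_{\V x}(\tau,\V\xi)&\equiv\rrad(\V\xi^\Top\V x-\tau),\label{Eq:Ridge}\\
\LRi\Big\{\sum_ma_m\nu_{\V x_m}\Big\}(\V x)&\equiv\sum_ma_m\,\riso(\V x-\V x_m).\label{Eq:RBF}
\end{align}
\end{proposition}
\begin{proof}
For every $\omega$, we have
\[
e_n(\omega\V\xi,-\V x)\,\ee^{\jj\omega\tau}\equiv\ee^{\jj\omega(\tau-\V\xi^\Top\V x)}\equiv e_n(\omega,\tau-\V\xi^\Top\V x).
\]
Divide by $2\pi\Lrad(\omega)$ and integrate the two outer members. Since $\rrad$ is even, this gives \eqref{Eq:Ridge}.

Next, let $v=\sum_ma_m\nu_{\V x_m}$ and $\alpha(\bw)=\sum_ma_m\ee^{-\jj\bw^\Top\V x_m}$. The condition on $\V a$ removes the Taylor corrections, so that $v=\Op Q\{\alpha/\widehat L\}$. Plancherel's theorem in $t$, followed by polar coordinates, gives
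\begin{equation}
\label{Eq:Plancherel}
\LRi\{v\}(\V x)=\langle v,\nu_{\V x}\rangle=\frac1\pi\int_{\R^d}\frac{\alpha(\bw)\,e_n(\bw,\V x)}{\widehat L(\bw)^2\|\bw\|^{d-1}}\dint\bw.
\end{equation}
For any polynomial $P$ of degree at most $2n+1$, we have
\begin{equation}
\label{Eq:Degree}
\sum_ma_mP(\V x-\V x_m)\equiv0,
\end{equation}
because a monomial of $P(\V x-\V x_m)$ of degree greater than $n$ in $\V x$ has degree at most $n$ in $\V x_m$. Consequently,
\[
\alpha(\bw)\,e_n(\bw,\V x)\equiv\alpha(\bw)\,\ee^{\jj\bw^\Top\V x}\equiv\sum_ma_m\,e_{2n+1}(\bw,\V x-\V x_m).
\]
Comparing \eqref{Eq:Plancherel} with \eqref{Eq:Green}, we obtain \eqref{Eq:RBF}.
\end{proof}

Relation \eqref{Eq:Ridge} is unaffected if a polynomial of degree at most $n$ is added to $\rrad$. By \eqref{Eq:Degree}, the same is true of \eqref{Eq:RBF} if a member of $\Spc P_{2n+1}$ is added to $\riso$. The proof of Theorem \ref{Theo:Main} is now complete.

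\appendix
\section{Appendix: Scope of the Theorem}
\subsection{Nondegeneracy Conditions}
\label{App:Hyp}
The statement in \cite{Unser} asks only for a strictly convex loss and for $M\ge\dim\Spc P_n$. The following observations show why more is needed.

\emph{Unisolvence is necessary.} If a nonzero $p_0\in\Spc P_n$ vanishes at all sites, then $S+\R p_0=S$. Thus, $S$ is not a singleton and has no extreme point.

\emph{Attainment of the polynomial fit is necessary.} If $F|_\Pi$ has no minimizer, then its nonempty sublevel sets are unbounded, closed, and convex. Hence, $F$ is bounded above on a ray with some direction $\V c\in\Pi\setminus\{\V0\}$. A finite convex function with this property is nonincreasing in the direction $\V c$ from every point \cite[Theorem 8.6]{Rockafellar}. By strict convexity, $F$ is strictly decreasing in that direction. Adding a polynomial with sample vector $\V c$ then lowers the cost of every $f$, so that $S$ is empty.

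\emph{The lower bound on the loss cannot be dropped.} Take $n=-1$, $M=1$, $\psi(r)=r$, and $E(y,s)=y^2+\ee^{-s}-\lambda s$ with $\lambda\|\nu_{\V x_1}\|_{\Spc X}>1$. The infimum of the cost is then $-\infty$. The bound is used only for existence.

\subsection{Growth in the Native Space}
Besides \eqref{Eq:Native}, the native space is also described in \cite{Unser} as the set of functions with $\LR f\in\Spc W$ and $|f(\V x)|\le C(1+\|\V x\|)^n$. For $n\ge0$, this growth-limited set is contained in \eqref{Eq:Native}, so that Theorem \ref{Theo:Main} leaves out no competitor.

To see this, let $f$ be such a function and $w=\LR f$. Take $\phi\in\Spc B$ with $\widehat\phi$ supported away from the origin, and $\varphi\in\Spc B$ with $\widehat\varphi=1$ on that support. By Definition \ref{Def:Adm}, $\Op L\varphi$ lies in the convolution algebra $L_{1,n}=\{u:(1+\|\cdot\|)^nu\in L_1\}$. Wiener's lemma for this algebra \cite{Reiter} states that, if $u\in L_{1,n}$ and $\widehat u$ has no zero on a compact set, then $1/\widehat u$ agrees on that set with the Fourier transform of a member of $L_{1,n}$. It provides $h\in L_{1,n}$ with $\widehat h=\widehat\phi/\widehat L$. Then, $\phi=h*\Op L\varphi$ and, by Fubini's theorem and \eqref{Eq:Adjoint},
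\[
\langle f,\phi\rangle=\int h(\V y)\,\big\langle w,\Op R\{\varphi(\cdot-\V y)\}\big\rangle\dint\V y=\big\langle w,\Op Q\{\widehat\phi/\widehat L\}\big\rangle=\langle\LRi w,\phi\rangle.
\]
Thus, $f-\LRi w$ has its spectrum at the origin and is a polynomial. Lemma \ref{Lem:Slice} shows that $(1+\|\V x\|)^{-n-1}\nu_{\V x}\to0$ in $\Spc X$ as $\|\V x\|\to\infty$. The polynomial therefore has degree at most $n$, which proves the inclusion.

The inclusion can be strict, and Item 3 can fail on the smaller set. Let $d=1$ and $\Lrad(\omega)=|\omega|^3$. Then, $n=2$, and $\rrad$ is a nonzero multiple of $t^2\log|t|$ modulo $\Spc P_2$. Take four data points with distinct sites that no member of $\Spc P_2$ interpolates, the quadratic loss, and $\psi(r)=r^2$. Item 3 would provide a solution with $K_0\le1$, and the growth bound would force it to be a polynomial. However, no polynomial is optimal. Adding $\epsilon$ times a Schwartz function that interpolates the residuals lowers the loss by an amount of order $\epsilon$, at a penalty of order $\epsilon^2$. This is why the theorem must be read with the definition \eqref{Eq:Native}, which is also the one used in its original proof.

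\begin{thebibliography}{99}

\bibitem{Bach}
{\sc F.~Bach}, {\em Breaking the curse of dimensionality with convex neural networks}, Journal of Machine Learning Research, 18 (2017), pp.~1--53.

\bibitem{Bartolucci}
{\sc F.~Bartolucci, E.~De~Vito, L.~Rosasco, and S.~Vigogna}, {\em Understanding neural networks with reproducing kernel Banach spaces}, arXiv:2109.09710, (2021).

\bibitem{Boyer}
{\sc C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay, and P.~Weiss}, {\em On representer theorems and convex regularization}, SIAM Journal on Optimization, 29 (2019), pp.~1260--1281.

\bibitem{Bredies}
{\sc K.~Bredies and M.~Carioni}, {\em Sparsity of solutions for variational inverse problems with finite-dimensional data}, Calculus of Variations and Partial Differential Equations, 59 (2020).

\bibitem{deBoor}
{\sc C.~de~Boor}, {\em On ``best'' interpolation}, Journal of Approximation Theory, 16 (1976), pp.~28--42.

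\bibitem{Duchon}
{\sc J.~Duchon}, {\em Splines minimizing rotation-invariant semi-norms in Sobolev spaces}, in Constructive Theory of Functions of Several Variables, Springer, 1977, pp.~85--100.

\bibitem{Favard}
{\sc J.~Favard}, {\em Sur l'interpolation}, Journal de Math\'ematiques Pures et Appliqu\'ees, 19 (1940), pp.~281--306.

\bibitem{FisherJerome}
{\sc S.~D. Fisher and J.~W. Jerome}, {\em Spline solutions to $L_1$ extremal problems in one and several variables}, Journal of Approximation Theory, 13 (1975), pp.~73--83.

\bibitem{HeTian}
{\sc J.~He and Z.~Tian}, {\em Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks}, arXiv:2606.24795, (2026).

\bibitem{MadychNelson}
{\sc W.~R. Madych and S.~A. Nelson}, {\em Multivariate interpolation and conditionally positive definite functions. II}, Mathematics of Computation, 54 (1990), pp.~211--230.

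\bibitem{Neumayer}
{\sc S.~Neumayer and M.~Unser}, {\em Explicit representations for Banach subspaces of Lizorkin distributions}, arXiv:2203.05312, (2022).

\bibitem{OngieParhi}
{\sc G.~Ongie and R.~Parhi}, {\em Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks}, arXiv:2606.14954, (2026).

\bibitem{Ongie}
{\sc G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro}, {\em A function space view of bounded norm infinite width ReLU nets: The multivariate case}, in International Conference on Learning Representations, 2020.

\bibitem{ParhiNowak}
{\sc R.~Parhi and R.~D. Nowak}, {\em Banach space representer theorems for neural networks and ridge splines}, Journal of Machine Learning Research, 22 (2021), pp.~1--40.

\bibitem{ParhiUnser}
{\sc R.~Parhi and M.~Unser}, {\em Function-space optimality of neural architectures with multivariate nonlinearities}, arXiv:2310.03696, (2023).

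\bibitem{Reiter}
{\sc H.~Reiter and J.~D. Stegeman}, {\em Classical Harmonic Analysis and Locally Compact Groups}, 2nd ed., Oxford University Press, 2000.

\bibitem{Rockafellar}
{\sc R.~T. Rockafellar}, {\em Convex Analysis}, Princeton University Press, 1970.

\bibitem{Unser}
{\sc M.~Unser}, {\em From kernel methods to neural networks: A unifying variational formulation}, arXiv:2206.14625, (June 2022). Revised version in Foundations of Computational Mathematics, 24 (2024), pp.~1779--1818.

\bibitem{UnserSplines}
{\sc M.~Unser}, {\em Splines and operators: Part I---Admissibility and native spaces}, arXiv:2610.14906, (2026).

\bibitem{UnserAziznejad}
{\sc M.~Unser and S.~Aziznejad}, {\em Convex optimization in sums of Banach spaces}, Applied and Computational Harmonic Analysis, 56 (2022), pp.~1--25.

\bibitem{UFW}
{\sc M.~Unser, J.~Fageot, and J.~P. Ward}, {\em Splines are universal solutions of linear inverse problems with generalized TV regularization}, SIAM Review, 59 (2017), pp.~769--793.

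\bibitem{Wahba}
{\sc G.~Wahba}, {\em Spline Models for Observational Data}, SIAM, 1990.

\end{thebibliography}

\end{document}
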